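\documentclass{article}
\usepackage[margin=28mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{tikz}

\newcommand{\M}{\mathcal{M}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\RSS}{\mathrm{RSS}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\NP}{\mathrm{NP}}
\newcommand{\BPP}{\mathrm{BPP}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{Testing Gaussian structural equation models for equal error variances:\\ a quadratic gap between statistics and computation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The graph of a linear Gaussian structural equation model is identifiable if the error variances are equal. We determine what it costs to check this assumption when the graph is unknown. For $p$ variables, $p/\varepsilon^2$ observations are necessary and sufficient, up to logarithmic factors, to detect a Hellinger distance $\varepsilon$ from the model. A test that runs in polynomial time needs $p^{2-o(1)}/\varepsilon^2$ observations unless $\NP\subseteq\BPP$, and a greedy test attains this bound. The gap is created by sampling noise, since the assumption is easy to check from the exact covariance matrix. The same computational threshold holds for finding an ordering of the variables that fits the data. It follows that the penalized maximum likelihood estimator of Peters and B\"uhlmann is hard to compute even for data drawn from the model. The reduction starts from a worst-case NP-complete problem and uses no average-case conjecture.
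\end{abstract}

\section{Introduction}
\subsection{Structural equation models with equal error variances}
Let $\G$ be a directed acyclic graph on $\{1,\ldots,p\}$ in which node $j$ has parents $\mathbf{PA}_j$. A linear Gaussian structural equation model with graph $\G$ has the form
\begin{equation}\label{eq:sem}
X_j=\sum_{k\in\mathbf{PA}_j}\beta_{jk}X_k+N_j\quad(j=1,\ldots,p),
\end{equation}
with independent errors $N_j\sim\mathcal N(0,\sigma_j^2)$. Every nondegenerate centred Gaussian distribution has such a representation for every ordering of the variables. \citet{PB} proved that the restriction $\sigma_1^2=\cdots=\sigma_p^2$ removes this ambiguity and makes the graph and the coefficients identifiable.

Their model has become a standard setting for the theory of structure learning. \citet{GH} and \citet{CDW} showed that the graph can be found in polynomial time by comparing conditional variances. \citet{GTA}, \citet{DKY} and \citet{Shin} obtained sharp or nearly sharp sample sizes, which for sparse graphs grow only logarithmically with $p$. These guarantees take the model to be true, and they require the nonzero coefficients to be bounded away from zero.

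\subsection{Testability from data}
Equal error variances restrict the distribution, so the assumption can be wrong in a visible way. For a known graph, checking it is the classical problem of \citet{Bartlett}. For an unknown graph, the null hypothesis is a union of $p!$ models. \citet[\S5.4]{PB} judged the assumption on gene expression data by comparing the scores reached by two greedy searches, one with equal and one with unrestricted variances. \citet{SD} used likelihood ratios maximized over all orderings to build confidence sets within the model, for up to twelve variables. To our knowledge, neither the sample size needed to test the model nor the cost of avoiding the exhaustive search has been determined.

We determine both. Up to logarithmic factors, a Hellinger distance $\varepsilon$ from the model (i) can be detected from $p/\varepsilon^2$ observations and not from fewer, and (ii) can be detected in polynomial time from $p^2/\varepsilon^2$ observations. Our main result is that (iii) the exponent two cannot be lowered by any polynomial-time test, unless $\NP\subseteq\BPP$. Thus a fast check of the assumption requires essentially as many observations as estimating an unrestricted Gaussian distribution.

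This differs from the known hardness results for graphical models. \citet{CHM} proved that learning a discrete Bayesian network is NP-hard even with oracle access to the distribution, and \citet{Bez} proved that certain spin systems are hard to test at every polynomial sample size. Our problem is easy given the distribution, and it changes from hard to easy at a polynomial sample size that we locate. Gaps of this kind are usually derived from average-case conjectures such as the hardness of planted clique \citep{BR}. \citet{ZWJ} obtained one from a worst-case assumption, for sparse regression with an ill-conditioned design. Our covariance matrices are all close to the identity.

The lower bounds use priors with matching moments, a method developed by \citet{LNS} and \citet{CL}. The combinatorial starting point of the reduction is a weighted variant of the problem of finding acyclic orientations with degree constraints, whose hardness was studied by \citet{KP}. The main new step is a construction that hides the solution of such a problem in the sampling noise.

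\subsection{Causal interpretation}
Suppose that the graph in~\eqref{eq:sem} is read causally. A rejection then shows that the assumptions used to orient the edges are false. Acceptance shows only that they are compatible with the data, since any Gaussian distribution can be moved into the model by rescaling the variables \citep[\S5.3]{PB}. In practice even a rejection is ambiguous: if a search heuristic returns a poorly fitting graph, either the model is wrong or the search has failed. Our results show that for sample sizes between about $p$ and $p^2$ the data contain enough information to settle this question, but no polynomial-time method can always do so.

\section{Testability of Gaussian models with equal error variances}\label{sec:main}
We observe $n$ independent copies of $X\sim\mathcal N(0,\Sigma)$, with $\Sigma$ positive definite. For an ordering $\pi$ of the variables, let $\M_\pi$ be the set of covariance matrices of models~\eqref{eq:sem} with equal error variances in which parents precede their children. The full model is $\M=\bigcup_\pi\M_\pi$. For Gaussian densities $f,f'$ with covariance matrices $\Sigma,\Sigma'$, the Hellinger distance is given by $H^2(\Sigma,\Sigma')=1-\int(ff')^{1/2}$. The distance to a set is the infimum over the set.

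Let $0<\varepsilon\le1/2$. A procedure \emph{solves the testing problem} if it decides between
\[
\Sigma\in\M\qquad\text{and}\qquad H(\Sigma,\M)\ge\varepsilon
\]
with error probability at most $1/3$ for every such $\Sigma$. It \emph{solves the fitting problem} if, for every $\Sigma\in\M$, it returns with probability at least $2/3$ an ordering $\pi$ with $H(\Sigma,\M_\pi)\le\varepsilon$. Fitting asks for less than recovering the graph, and for less than estimating the distribution by a member of the model.

\begin{theorem}\label{thm:stat}
There are absolute constants $c,C>0$ such that, for all large $p$ and all $0<\varepsilon\le1/2$:
\begin{itemize}
\item[(a)] both problems can be solved if $n\ge Cp\log(p)/\varepsilon^2$;
\item[(b)] the testing problem cannot be solved if $n\le cp/\{\varepsilon^2(\log p)^3\}$.
\end{itemize}
\end{theorem}

\begin{theorem}\label{thm:greedy}
There is an absolute constant $C$ such that, for all large $p$ and all $0<\varepsilon\le1/2$, both problems can be solved with $O(np^2)$ arithmetic operations if $n\ge Cp^2\log(p)/\varepsilon^2$.
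\end{theorem}

In the next statement, an algorithm is a probabilistic Turing machine that can read the binary digits of the observations. The assumption $\NP\not\subseteq\BPP$ says that NP-complete problems have no randomized polynomial-time algorithms.

\begin{theorem}\label{thm:hard}
Fix rational numbers $\gamma\ge0$ and $0<\eta<1$, and let $\varepsilon=p^{-\gamma}/2$.
\begin{itemize}
\item[(a)] If $\NP\not\subseteq\BPP$, no polynomial-time algorithm solves either problem for all large $p$ from at most $p^{2-\eta}/\varepsilon^2$ observations. This remains true if success is required only when the eigenvalues of $\Sigma$ lie in $[1/2,2]$ and, in the case $\Sigma\in\M$, every node has at most $p^\eta$ parents.
\item[(b)] Suppose that, for some $\zeta>0$, some language in $\NP$ cannot be decided in randomized time $O(2^{L^\zeta})$ on inputs of length $L$. Then the first assertion of (a) holds with $p^{2-\eta}$ replaced by $p^2/(\log p)^C$, for some constant $C$.
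\end{itemize}
\end{theorem}

The hypothesis of (b) follows from the randomized exponential time hypothesis. Under it, Theorem~\ref{thm:greedy} is sharp up to logarithmic factors. All proofs are in the Appendix.

\begin{remark}\label{rem:idea}
We outline the proof of Theorem~\ref{thm:hard}. Regard a correlation matrix $I+A$ with small $A$ as a graph with edge weights $A_{jk}^2$. Given an ordering, minus the logarithm of the error variance of a node is approximately the weight of its edges to earlier nodes. After rescaling the variables, membership in $\M$ therefore amounts to finding an acyclic orientation with prescribed incoming weights. This is easy if all of them are prescribed, since sources can be removed one at a time. It is NP-hard if some nodes are left free; see Fig.~\ref{fig:idea}, left.

To make nodes free we join them by switches, shown on the right. A switch sends a small weight to either of its ends without restricting their order, and the direction it uses does not affect the low-order moments of the variances inside it. About $p$ switches, each carrying about $n^{-1/2}$, can thus move a total weight of nearly $pn^{-1/2}$ unnoticed. When $n$ is much smaller than $p^2/\varepsilon^2$ this exceeds $\varepsilon$. One can then simulate data that appear to come from $\M$ whenever a given instance has a solution, without knowing the solution.
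\end{remark}

\begin{figure}[t]
\centering
\begin{tikzpicture}[>=stealth,line width=0.5pt,
  big/.style={circle,draw,minimum size=0.58cm,inner sep=0pt},
  dot/.style={circle,fill,inner sep=1.2pt}]
\node[big] (x) at (0,0.7) {$x$};
\node[big] (y) at (0,-0.7) {$y$};
\node[big] (c) at (1.4,0) {$c$};
\node[big] (z) at (2.9,0) {$z$};
\draw (x) -- node[above] {\small 1} (c);
\draw (y) -- node[below] {\small 1} (c);
\draw (c) -- node[above] {\small 2} (z);
\node[big] (e) at (5.5,0) {$e$};
\node[big] (f) at (11.5,0) {$e'$};
\foreach \i in {1,2,3,4}{
  \node[dot] (u\i) at (5.5+1.2*\i,0.8) {};
  \node[dot] (m\i) at (5.5+1.2*\i,0) {};
  \node[dot] (l\i) at (5.5+1.2*\i,-0.8) {};}
\foreach \s/\t in {e/u1,u2/u3,u3/u4,u4/f,e/m1,m1/m2,m2/m3,m4/f,f/l4,l4/l3,l2/l1,l1/e}
  \draw[->] (\s) -- (\t);
\foreach \s/\t in {u2/u1,m4/m3,l2/l3}
  \draw[->,dashed] (\s) -- (\t);
\end{tikzpicture}
\caption{Left: $c$ can receive weight exactly two if and only if $z$ does not lie between $x$ and $y$. Right: a switch that sends one more unit to $e'$ than to $e$. The reversed edges, dashed, block every directed path between $e$ and $e'$.}
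\label{fig:idea}
\end{figure}

\begin{remark}
For $\gamma=0$, the total variation distance between our alternatives and $\M$ tends to one. A polynomial-time test with $p^{2-\eta}$ observations must therefore miss some distributions that are nearly singular to every member of the model.
\end{remark}

\begin{remark}
Theorem~\ref{thm:hard} is a worst-case statement. Its models have many weak edges, so it does not conflict with the recovery guarantees cited above. We do not know whether $p^\eta$ parents can be replaced by a constant number, nor the exact power of $\log p$ in Theorem~\ref{thm:stat}.
\end{remark}

\section{Exhaustive search and penalized likelihood}\label{sec:test}
For an ordering $\pi$ define
\[
v_j^\pi(\Sigma)=\var(X_j\mid X_k:\ k\text{ precedes }j),\qquad
\theta_j^\pi(\Sigma)=\log v_j^\pi(\Sigma),\qquad
\delta_\pi(\Sigma)=\min_{c\in\R}\|\theta^\pi(\Sigma)-c\mathbf 1\|,
\]
where $\|\cdot\|$ is the Euclidean norm. Then $\Sigma\in\M_\pi$ if and only if $\delta_\pi(\Sigma)=0$, and
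\begin{equation}\label{eq:det}
\sum_j\theta_j^\pi(\Sigma)=\log\det\Sigma\quad\text{for every }\pi.
\end{equation}
Let $\hat\Sigma$ be the sample second moment matrix. If $j$ is in position $i$ of $\pi$, then $s_j^\pi=nv_j^\pi(\hat\Sigma)/(n-i+1)$ is the usual unbiased residual variance. Put
\[
T_\pi=\min_{c\in\R}\Big\{\sum_j(\log s_j^\pi-c)^2\Big\}^{1/2}.
\]
The test behind Theorem~\ref{thm:stat}(a) rejects if $\min_\pi T_\pi\ge2\varepsilon$, and a minimizer solves the fitting problem. If $\Sigma\in\M_\pi$, the distribution of $T_\pi$ depends only on $n$ and $p$. Its quantiles therefore give valid finite-sample critical values for the minimum; \citet{SD} bound a minimum over orderings in the same way.

The estimator of \citet{PB}, with the \textsc{bic} penalty, selects the graph that minimizes
\begin{equation}\label{eq:bic}
\frac{np}{2}\log\RSS_\G+\frac{\log n}{2}\,|\G| .
\end{equation}
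Here $|\G|$ is the number of edges, and $\RSS_\G$ is the total residual sum of squares from regressing each variable on its parents. The following result shows that this minimization stays hard when the model is true and the sample is large.

\begin{corollary}\label{cor:bic}
Suppose that $\NP\not\subseteq\BPP$, and let $n=p^\kappa$ for any sufficiently large fixed integer $\kappa$. No polynomial-time algorithm finds a minimizer of~\eqref{eq:bic} with probability at least $3/4$ for all large $p$ and all $\Sigma\in\M$.
\end{corollary}

\section{Greedy search algorithm}\label{sec:greedy}
Theorem~\ref{thm:greedy} uses the top-down ordering $\hat\pi$ of \citet{CDW}. At each step it appends the variable with the smallest sample variance conditional on those already chosen. This is a Cholesky factorization of $\hat\Sigma$ with pivoting. The test rejects if $T_{\hat\pi}\ge2\varepsilon$, and the fitting procedure returns $\hat\pi$. For the well-conditioned matrices of Theorem~\ref{thm:hard}, polynomially many digits suffice for these computations.

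Without a lower bound on the coefficients, $\hat\pi$ need not be a true ordering. It does, however, minimize the largest residual variance over all orderings. Under the model, each logarithmic residual variance thus exceeds $\log\sigma^2$ by at most about $n^{-1/2}$. By~\eqref{eq:det}, the shortfalls add up to at most about $pn^{-1/2}$. This accumulation is the source of the factor $p^2$, and Theorem~\ref{thm:hard} shows that no other polynomial-time search avoids it.

\appendix
\section*{Appendix}
\subsection*{Some lemmata}
For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms. We write $\TV$ for total variation distance. For $t\in\R^p$, let $\Sigma[t]=\diag(e^{t/2})\,\Sigma\,\diag(e^{t/2})$. Then
\begin{equation}\label{eq:scale}
\theta^\pi(\Sigma[t])=\theta^\pi(\Sigma)+t,\qquad\Sigma[-\theta^\pi(\Sigma)]\in\M_\pi .
\end{equation}
This is the rescaling noted by \citet[\S5.3]{PB}. It supplies the null distributions in both lower bounds.

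\begin{lemma}\label{lem:dist}
We have $H(\Sigma,\M_\pi)\le\delta_\pi(\Sigma)/4$. If the eigenvalues of $\Sigma$ lie in $[1/2,2]$, then also $H^2(\Sigma,\M_\pi)\ge1-\exp\{-\delta_\pi(\Sigma)^2/20\}$.
\end{lemma}
\begin{proof}
We have $1-H^2(\Sigma,\Sigma')=(\det\Sigma\det\Sigma')^{1/4}/[\det\{(\Sigma+\Sigma')/2\}]^{1/2}$. Factor each determinant by~\eqref{eq:det}. The function $v_j^\pi$ is a minimum of linear functions, hence concave. If $\Sigma'\in\M_\pi$ has error variance $e^c$, it follows that
\[
1-H^2(\Sigma,\Sigma')\le\prod_j\big(\cosh[\{\theta_j^\pi(\Sigma)-c\}/2]\big)^{-1/2},
\]
with equality if $\Sigma'$ has the same regression coefficients as $\Sigma$. The first claim follows from $\log\cosh x\le x^2/2$. The product is largest for some $c$ between the extreme entries of $\theta^\pi(\Sigma)$. Under the eigenvalue condition, all arguments $x$ of $\cosh$ then satisfy $|x|\le1$, so that $\log\cosh x\ge2x^2/5$.
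\end{proof}

\begin{lemma}\label{lem:dev}
Let $0<\varepsilon\le1/2$, $0<\alpha<1$ and $n>6\varepsilon^{-2}\log(3^pp!/\alpha)$. With probability at least $1-\alpha$, $|T_\pi-\delta_\pi(\Sigma)|<2\varepsilon$ for all $\pi$.
\end{lemma}
\begin{proof}
Fix $\pi$. By the Bartlett decomposition \citep[Theorem~3.2.14]{Muirhead}, the ratios $Z_j=s_j^\pi/v_j^\pi(\Sigma)$ are independent, and each is distributed as $\chi^2_\nu/\nu$ for some $\nu\ge n-p+1\ge n/2$. Let $\phi(z)=z-1-\log z$. Chernoff's bound gives
\begin{equation}\label{eq:chernoff}
\pr\{\phi(Z_j)\ge x\}\le2e^{-nx/4}.
\end{equation}
Hence $E\exp\{n\phi(Z_j)/8\}\le3$ and $\pr\{\sum_j\phi(Z_j)\ge x\}\le3^pe^{-nx/8}$. By a union bound, with probability at least $1-\alpha$ we have $\sum_j\phi(Z_j)<4\varepsilon^2/3\le1/3$ for all $\pi$. Since $(\log z)^2\le3\phi(z)$ whenever $\phi(z)\le1/3$, this gives $\|\log s^\pi-\theta^\pi(\Sigma)\|<2\varepsilon$.
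\end{proof}

\begin{lemma}\label{lem:mm}
Let $\Sigma_0$ have eigenvalues in $[3/4,5/4]$, and let $P_t$ be the law of $n$ observations from $\mathcal N(0,\Sigma_0[t])$. Let $t_0,t,t'$ have entries in $[-1/4,1/4]$.
\begin{itemize}
\item[(a)] We have $\TV(P_t,P_{t'})\le40n^{1/2}\|t-t'\|$.
\item[(b)] Let $t=t_0+\sum_{g=1}^Ky_g$ and $t'=t_0+\sum_{g=1}^Ky_g'$, where $t_0$ is fixed and each sum has independent random terms. Suppose that $y_g$ and $y_g'$ are supported on the $g$th of $K$ disjoint blocks of coordinates, have the same moments of total degree less than $M$, and have norm at most $\min\{1,(M/n)^{1/2}\}/160$. Then the mixtures satisfy $\TV(EP_t,EP_{t'})\le2Ke^{-M}$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $\Sigma$ have eigenvalues in $[1/2,2]$, as all the matrices $\Sigma_0[t]$ do. For $y\in\R^p$, the density $f_z$ of $n$ observations from $\mathcal N(0,\Sigma[zy])$ extends to an entire function of $z$. Write $f_z=\sum_iz^ig_i$, where $g_i$ is a homogeneous polynomial of degree $i$ in $y$ whose coefficients are functions of the data.

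Let $z$ be complex with $|z|\|y\|\le1/20$. The matrix $\diag(e^{-zy/2})\Sigma^{-1}\diag(e^{-zy/2})$ differs from $\Sigma^{-1}$ by at most $3|z|\|y\|$ in Frobenius norm. Let $U$ and $V$ be its real and imaginary parts. The eigenvalues of $U$ are at least $1/3$, so the eigenvalues $\mu_l$ of $U^{-1/2}VU^{-1/2}$ satisfy $\sum_l\mu_l^2\le81|z|^2\|y\|^2$. Gaussian integration gives
\[
\int|f_z|=\prod_l(1+\mu_l^2)^{n/4}\le\exp(21n|z|^2\|y\|^2).
\]
By Cauchy's formula, $\int|g_i|\le r^{-i}\exp(21nr^2\|y\|^2)$ whenever $r\|y\|\le1/20$.

For (a), take $\Sigma=\Sigma_0[t]$, $y=t'-t$ and $r=1/(20n^{1/2}\|y\|)$. The claim is trivial if $r<2$, and otherwise follows by summing over $i\ge1$. For (b), replace $y_g$ by $y_g'$ one block at a time, conditioning on the other blocks. The terms with $i<M$ cancel in expectation. With $r=8$, the remaining terms contribute at most $\sum_{i\ge M}8^{-i}e^M\le2e^{-M}$ to the total variation distance.
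\end{proof}

A graph with nonnegative edge weights defines a symmetric matrix $A$ with zero diagonal, in which $A_{jk}$ is the square root of the weight of the edge $jk$. Put
\[
u_j^\pi(A)=-\theta_j^\pi(I+A),\qquad\iota_j^\pi(A)=\sum_{k\text{ precedes }j}A_{jk}^2 .
\]
We call $\iota_j^\pi(A)$ the weight that $j$ receives.

\begin{lemma}\label{lem:weights}
Let $\|A\|\le1/4$. The following hold for every $\pi$, with absolute implied constants.
\begin{itemize}
\item[(a)] For each $j$, $u_j^\pi(A)=\{1+O(\|A\|)\}\,\iota_j^\pi(A)$.
\item[(b)] Call some of the vertices ports. Let $A_0$ consist of the entries of $A$ between two ports, and let $A_1=A-A_0$. Then $\|u^\pi(A)-u^\pi(A_0)-\iota^\pi(A_1)\|=O(\|A_1\|^2\|A\|_F)$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $P$ be the set of predecessors of $j$, and put $x=A_{Pj}$ and $Q=(I+A_{PP})^{-1}$. Then $u_j^\pi(A)=-\log(1-x^TQx)$, $\|x\|\le\|A\|$ and $Q=I+O(\|A\|)$. This proves (a).

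For (b), let $\nu=\|A_1\|$ and let $e_j$ be the $j$th unit vector. Suppose that $j$ is a port. Split $x=(x_0,x_1)$ into its entries at ports and at other vertices, so that $\|x_1\|\le\nu$. Let $Q_0$ be the inverse of the port block of $I+A_{PP}$. By block inversion, the diagonal blocks of $Q$ are $Q_0+O(\nu^2)$ and $I+O(\nu)$, and the off-diagonal block is $O(\nu)$. Hence
\[
x^TQx=x_0^TQ_0x_0+\|x_1\|^2+O(\nu^2\|x\|).
\]
Here $u_j^\pi(A_0)=-\log(1-x_0^TQ_0x_0)$ and $\iota_j^\pi(A_1)=\|x_1\|^2$. Expanding the logarithm shows that the $j$th error is $O(\nu^2\|Ae_j\|)$.

If $j$ is not a port, then $u_j^\pi(A_0)=0$ and $x$ is a subvector of $A_1e_j$. We have $x^TQx=\|x\|^2-x^TQA_{PP}x$, and $\|A_{PP}x\|\le\|AA_1e_j\|$ because all entries are nonnegative. The $j$th error is therefore $O(\nu\|AA_1e_j\|+\nu^2\|Ae_j\|)$. Sum the squared errors and use $\|AA_1\|_F\le\nu\|A\|_F$.
\end{proof}

We now define a \emph{switch} of weight $\omega$ between vertices $e$ and $e'$, for an integer $M\ge2$. It consists of $2M-1$ paths from $e$ to $e'$, called wires, which share only their ends. Each wire has $M^3+2$ edges of weight $\omega$. A label $(s,q)\in\{+,-\}\times[0,1]$ orients a wire at random. First all edges are directed from $e$ towards $e'$ if $s=+$, and the other way if $s=-$. Then each of the $M^3$ edges that touch neither $e$ nor $e'$ is reversed independently with probability $q$.

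Let $q(x)=\sin^2(\pi x/M)$. The switch has three states, each given by a list of $2M-1$ labels:
\[
\begin{array}{lll}
\text{state }+:&(+,q(i+\frac12))\quad(0\le i<M),&(-,q(i))\quad(1\le i<M);\\[2pt]
\text{state }-:&(-,q(i+\frac12))\quad(0\le i<M),&(+,q(i))\quad(1\le i<M);\\[2pt]
\text{neutral}:&(+,q(i))\quad(0\le i<M),&(-,q(i))\quad(1\le i<M).
\end{array}
\]
The labels are assigned to the wires by a uniformly random bijection. For an inner vertex $j$ of a wire, let $y_j$ be the weight of its incoming edges minus $\omega$. Thus $|y_j|\le\omega$.

\begin{lemma}\label{lem:switch}
The moments of $y$ of total degree less than $M$ are the same in all three states. In state $\pm$, the incoming weight at $e'$ is $\omega(M-\frac12)\pm\omega/2$, the incoming weight at $e$ is $\omega(M-\frac12)\mp\omega/2$, and each wire is a directed path with probability at most $e^{-M}$.
\end{lemma}
\begin{proof}
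We compare state $+$ with the neutral state. Condition on the positions and orientations of the $M-1$ wires with sign $-$. On the other wires, $y$ is a linear function of the indicators of reversal. A moment of degree less than $M$ is therefore a symmetric polynomial of degree less than $M$ in their $M$ reversal probabilities, and so is determined by the power sums of degree less than $M$. These agree: for $l<M$, the sum $\sum_{i=0}^{M-1}q(i+x)^l$ does not depend on $x$, because $\sin^{2l}(z/2)$ is a trigonometric polynomial of degree $l$ in $z$.

A wire with reversal probability $q(0)=0$ has $y=0$ whatever its sign. The same argument therefore compares state $-$ with the neutral state. The weights at $e$ and $e'$ follow by counting signs. In the states $\pm$, every reversal probability is at least $\sin^2\{\pi/(2M)\}\ge M^{-2}$. A wire is a directed path only if none of its edges is reversed, which has probability at most $(1-M^{-2})^{M^3}\le e^{-M}$.
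\end{proof}

\subsection*{Proof of Theorem~\ref{thm:stat}}
(a) Consider the event of Lemma~\ref{lem:dev}, with $\alpha=1/6$. If $\Sigma\in\M_\pi$, then $T_\pi<2\varepsilon$. Conversely, by Lemma~\ref{lem:dist},
\begin{equation}\label{eq:cert}
T_\pi<2\varepsilon\quad\text{implies}\quad H(\Sigma,\M_\pi)<\varepsilon,\qquad\text{for every }\pi.
\end{equation}
So the procedures of Section~\ref{sec:test} solve both problems.

(b) Let $M=\lceil\log p\rceil$, $K=\lfloor p/M\rfloor$ and $\xi=(200\varepsilon^2/K)^{1/4}$. Then $M\xi\to0$ uniformly in $\varepsilon$. Let $\Sigma_0$ be block diagonal, with $K$ blocks $I+\xi\mathbf 1\mathbf 1^T$ of size $M$ and an identity block for the remaining variables. In any ordering, the $i$th variable of a block has logarithmic conditional variance
\[
x_i=\log\frac{1+i\xi}{1+(i-1)\xi}.
\]
For large $p$ we have $2\xi^2/3\le x_i-x_{i+1}\le\xi^2$.

The polynomial $\prod_i(x-x_i)-h$ has $M$ simple real roots at $h=0$ and at most two real roots for large $h$. Increase $h$ until two roots first coincide, and call the roots at that point $x_1',\ldots,x_M'$. They are real, and every symmetric polynomial of degree less than $M$ has the same value at $x'$ as at $x$. In particular, $x$ and $x'$ have the same mean and the same centred sum of squares, which is at most $M^3\xi^4$.

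Independently on each block, let $t$ be a uniformly random permutation of $-x$, and let $t'$ be one of $-x'$. Both are zero on the remaining variables. By~\eqref{eq:scale}, $\Sigma_0[t]\in\M$. In each block two entries of $t'$ are equal, so for every $\pi$ the corresponding entries of $\theta^\pi(\Sigma_0[t'])$ differ by at least $2\xi^2/3$. Thus $\delta_\pi(\Sigma_0[t'])^2\ge K\xi^4/5=40\varepsilon^2$, and Lemma~\ref{lem:dist} gives $H^2(\Sigma_0[t'],\M)\ge1-e^{-2\varepsilon^2}\ge\varepsilon^2$.

Within a block, $t$ and $t'$ have the same moments of degree less than $M$. Apply Lemma~\ref{lem:mm}(b), with $t_0$ their common mean. Its norm condition holds for large $p$ if $160^2nM^2\xi^4\le1$, which follows from the assumed bound on $n$. The two mixtures are then within total variation distance $2Ke^{-M}\le2/M<1/3$, so no test has both error probabilities at most $1/3$. \qed

\subsection*{Proof of Theorem~\ref{thm:greedy}}
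By~\eqref{eq:cert}, it suffices to show that $T_{\hat\pi}<2\varepsilon$ with probability at least $5/6$ when $\Sigma\in\M_\pi$ for some $\pi$. We may assume unit error variances. Let $h=\max_j|\theta_j^\pi(\hat\Sigma)|$. By~\eqref{eq:chernoff} with $x=8\log(p)/n$, we have $h=O[\{\log(p)/n\}^{1/2}+p/n]$ with probability at least $1-2/p$.

At any step of the greedy search, let $k$ be the first variable in $\pi$ that has not been chosen. All its predecessors in $\pi$ have been chosen, so its current conditional sample variance is at most $v_k^\pi(\hat\Sigma)\le e^h$. Hence $\theta_j^{\hat\pi}(\hat\Sigma)\le h$ for all $j$. By~\eqref{eq:det}, the nonnegative numbers $h-\theta_j^{\hat\pi}(\hat\Sigma)$ sum to at most $2ph$. The correction for degrees of freedom changes each entry by at most $2p/n$. Therefore $T_{\hat\pi}\le2ph+2p^{3/2}/n$, which is less than $2\varepsilon$ if $C$ is large. \qed

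\subsection*{Proof of Theorem~\ref{thm:hard}}
\emph{Step 1: the combinatorial problem.}
Given a finite set of elements and a list of triples $(x,y,z)$ of distinct elements, it is NP-complete to decide whether some linear order puts $y$ between $x$ and $z$ in every triple \citep{Opatrny}. Now $y$ is the middle element if and only if neither $x$ nor $z$ is. So it is also NP-hard to decide whether a list of constraints of the form `$z$ is not between $x$ and $y$' can be satisfied.

Given such an instance, form a weighted graph, the \emph{core}, with one vertex for each element and one for each constraint. Join each constraint vertex to its $x$ and $y$ with weight one and to its $z$ with weight two. It receives weight exactly two if and only if it separates $z$ from both $x$ and $y$. Thus the instance is satisfiable if and only if, in some ordering of the core, every constraint vertex receives weight two. Let $m\ge4$ be the number of core vertices.

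\medskip\noindent\emph{Step 2: the weighted graph.}
Fix an integer $D\ge1$. Let $p$, $\Lambda$ and $n$ be integers with
\begin{equation}\label{eq:range}
m\lceil\log p\rceil\le\Lambda\le p^{1/60},\qquad n\le p^2/(\varepsilon^2\Lambda^{60}).
\end{equation}
Limits are taken as $p\to\infty$, uniformly over instances, and implied constants may depend on $D$, $\gamma$ and $\eta$. Put
\[
M=4\lceil\log p\rceil,\quad R=\Lambda^5,\quad w=\frac{\varepsilon}{\Lambda^2},\quad
b=\Big\lfloor\frac14\Big(\frac{p}{\Lambda^{14}}\Big)^{1/D}\Big\rfloor,\quad w_l=\frac{w}{b^l},\quad a=w_D .
\]
Then $M\le\Lambda$ and $b\to\infty$. For large $p$ we have $b^D\ge p/\Lambda^{15}$, and hence
\begin{equation}\label{eq:a}
a\le\varepsilon\Lambda^{13}/p,\qquad n^{1/2}a\le\Lambda^{-17},\qquad M^6a=o(w).
\end{equation}

Take $R$ disjoint copies of the core and multiply their weights by $10w$. Give their vertices level $0$, and grow a tree from each of them by the following rule. For every $l'$ with $l<l'\le D$, a vertex of level $l$ has $3b$ offspring of level $l'$, joined to it by edges of weight $w_{l'}$. The only exception is that element vertices have $33mb$ offspring of each level. The edges from a constraint vertex to its offspring have total weight at most $4w$.

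The tree of a constraint vertex has $(3b+1)^l$ vertices of level at most $l$, and that of an element vertex has at most $11m$ times as many. There are thus at most $11m^2R(4b)^D\le p/\Lambda^7$ vertices so far. Add vertices without edges until their number is a power of two, $2^k\le2p/\Lambda^7$. These $2^k$ vertices are the \emph{ports}.

Identify the ports with $\{0,1\}^k$. Between any two that differ in exactly one coordinate, insert $M$ switches, with weights $a2^{1-i}$ $(i=1,\ldots,M)$. A switch has at most $2M^4$ inner vertices and $k\le M$, so this adds at most $2^kM^6\le2p/\Lambda$ vertices. Finally, add isolated vertices to reach a total of $p$. There are at least $R$ of these.

Let $A=A_0+A_1$ be the matrix of this graph, split as in Lemma~\ref{lem:weights}. Thus $A_1$ contains exactly the wire edges. The core edges contribute $O\{(mw)^{1/2}\}$ to $\|A\|$, by the Frobenius norm of a single copy. The tree edges form a matrix $F+F^T$, where row $j$ of $F$ holds the edges from $j$ to its offspring. These rows are orthogonal and have squared norm $O(mw)$. Each vertex meets at most $2M^3$ wire edges. The total weight is $O(Rm^2w)=O(\Lambda^5)$ in $A_0$ and $O(pa/\Lambda)=O(\Lambda^{12})$ in $A_1$. Therefore
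\begin{equation}\label{eq:norms}
\|A_1\|\le2M^3a^{1/2},\qquad\|A\|=O(\Lambda^{-1/2}),\qquad\|A\|_F=O(\Lambda^6).
\end{equation}

\medskip\noindent\emph{Step 3: the simulated data.}
Give each port $j$ a target $\tau_j$. It is $21w$ for constraint vertices, $22mw$ for element vertices, $2w_l$ for tree vertices of level $l\ge1$, and $0$ for the other ports. Let $\mu$ be the point of $[0,2a]$ nearest to
\begin{equation}\label{eq:mu}
2^{-k}\Big\{\sum_{j\text{ a port}}\tau_j+\log\det(I+A_0)\Big\}.
\end{equation}
Let the $j$th entry of $t_0$ be half the total weight of the wire edges at $j$, plus $\tau_j-\mu$ if $j$ is a port.

Orient all switches independently in the neutral state. Let $y\in\R^p$ collect their vectors, with zeros elsewhere. The reduction draws $n$ observations with covariance matrix $\Sigma_0[t_0+y]$, where $\Sigma_0=I+A$. Their law is $EP_{t_0+y}$. All rescaling vectors in this proof have entries $o(1)$, so all covariance matrices have eigenvalues $1+o(1)$.

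\medskip\noindent\emph{Step 4: unsatisfiable instances.}
Let $\pi$ be any ordering. In each copy of the core, some constraint vertex $j$ receives at most $10w$ or at least $30w$ from the core. In the whole graph it receives at most $14w+o(w)$ or at least $30w$, whereas its entry in $t_0$ is $21w+o(w)$. By Lemma~\ref{lem:weights}(a) and~\eqref{eq:scale}, $|\theta_j^\pi(\Sigma_0[t_0+y])|\ge2w$. Pair these $R$ vertices with distinct isolated vertices, at which $\theta^\pi$ vanishes. This gives
\begin{equation}\label{eq:no}
\delta_\pi(\Sigma_0[t_0+y])^2\ge Rw^2=\varepsilon^2\Lambda\quad\text{for all }\pi,
\end{equation}
for every realization of $y$ and also for $y=0$. By Lemma~\ref{lem:dist},
\[
H^2(\Sigma_0[t_0+y],\M)\ge1-\exp(-\varepsilon^2\Lambda/20)\ge\varepsilon^2 .
\]

\medskip\noindent\emph{Step 5: satisfiable instances, ordering the ports.}
At a port, $u_j^\pi(A_0)$ depends only on the relative order of the ports. We claim that they can be ordered so that
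\begin{equation}\label{eq:tune}
f_j=\tau_j-u_j^\pi(A_0)\in[0,2a]\quad\text{for every port }j.
\end{equation}
We build the ordering from left to right, working with the covariance matrix $I+A_0$. The \emph{deficit} of an unplaced vertex $j$ is $\tau_j+\log\var(X_j\mid\text{placed variables})$.

The following recursive procedure places a vertex $j$ of level $l$ together with the whole tree below it, none of which has been placed yet. For $l'=l+1,\ldots,D$ in turn, apply the procedure to further offspring of level $l'$ for as long as the deficit of $j$ is at least $2w_{l'}$. Then place $j$. Then apply the procedure to its remaining offspring. We run this procedure on the core vertices, copy by copy, in an order in which every constraint vertex receives $20w$ from the core. The ports without edges in $A_0$ come last and have $f_j=0$.

Consider the deficit of $j$ when its procedure starts. By Lemma~\ref{lem:weights}(a), it is $w+o(w)$ for a constraint vertex and lies in $[0,22mw]$ for an element vertex. For a tree vertex of level $l\ge1$ it lies in $[0,2w_l]$, because only the neighbour above it can have been placed.

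Let $S$ consist of an offspring $i$ of level $l'$ and the tree below it. The only edge leaving $S$ goes to $j$, so, while $j$ is unplaced, $X_S$ is independent of all variables placed earlier. Placing $S$ therefore lowers the conditional variance of $X_j$ by exactly $w_{l'}[\{(I+A_0)_{SS}\}^{-1}]_{ii}$. It lowers the deficit by $\{1+o(1)\}w_{l'}$, so the deficit stays nonnegative. By induction on $l'$, the deficit is at most $2w_{l'-1}$ when level $l'$ begins, while the offspring of that level have total weight at least $3w_{l'-1}$. For an element vertex and $l'=1$, the corresponding numbers are $22mw$ and $33mw$. Hence the offspring do not run out, and level $l'$ ends with a deficit below $2w_{l'}$. When $j$ is placed its deficit equals $f_j$, which proves~\eqref{eq:tune}.

By~\eqref{eq:det}, the average of $f$ over the ports equals~\eqref{eq:mu}. It lies in $[0,2a]$, so it equals $\mu$.

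\medskip\noindent\emph{Step 6: satisfiable instances, setting the switches.}
Regard $f$ as a function on $\{0,1\}^k$, and let $f^{(i)}$ be its average over the first $i$ coordinates. Then $f-\mu=\sum_{i=1}^kg_i$, where $g_i=f^{(i-1)}-f^{(i)}$. If $e$ and $e'$ differ only in coordinate $i$, then $g_i(e')=-g_i(e)\in[-a,a]$. Choose states $s_1,\ldots,s_M\in\{+1,-1\}$ for the switches between them such that
\[
\Big|\sum_{l=1}^Ms_la2^{-l}-g_i(e')\Big|\le a2^{-M}.
\]
Orient the switches independently in these states, and let $y'$ be the resulting vector. The vector of one switch has norm at most $2aM^2$. By Lemma~\ref{lem:switch}, Lemma~\ref{lem:mm}(b) and~\eqref{eq:a},
\begin{equation}\label{eq:hide}
\TV(EP_{t_0+y},EP_{t_0+y'})\le2pe^{-M}\to0 .
\end{equation}

With probability at least $1-pe^{-M}$, no wire is a directed path. On this event, add an arrow from each port to the next one in the order of Step~5. A directed cycle through a wire edge would have to traverse the whole wire, so there is no directed cycle. Hence some ordering $\pi$ of all $p$ vertices agrees both with the order of the ports and with the orientation of every wire edge.

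By Lemma~\ref{lem:switch}, a port $j$ receives from the wires half of their weight at $j$, plus $f_j-\mu$, up to an error of at most $ka2^{-M}$. Therefore $u^\pi(A_0)+\iota^\pi(A_1)$ equals $t_0+y'$ up to this error at the ports, and exactly at all other vertices. Write $u=u^\pi(A)$. Lemma~\ref{lem:weights}(b) and~\eqref{eq:norms} give
\begin{equation}\label{eq:close}
\|u-t_0-y'\|=O(aM^6\Lambda^6)+p^{1/2}ka2^{-M}=O(a\Lambda^{12}).
\end{equation}
By Lemma~\ref{lem:mm}(a) and~\eqref{eq:a}, $\TV(P_u,P_{t_0+y'})=O(\Lambda^{-5})$. By~\eqref{eq:scale}, $\Sigma_0[u]\in\M_\pi$, with unit error variances. Together with~\eqref{eq:hide}, this shows that the law of the simulated data is within $o(1)$ in total variation of a mixture of laws $P_u$ from the model. Moreover, by~\eqref{eq:a} and~\eqref{eq:close},
\begin{equation}\label{eq:centre}
\|u-t_0\|\le p^{1/2}a+O(a\Lambda^{12})=o(\varepsilon).
\end{equation}

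\medskip\noindent\emph{Step 7: parameters and sparsity for part (a).}
Choose integers $r>61(4+2\gamma)/\eta$ and $D>3r/\eta$. Put $p=m^D$ and $\Lambda=\lfloor p^{\eta/60}\rfloor$. For large $m$, conditions~\eqref{eq:range} hold for every $n\le p^{2-\eta}/\varepsilon^2$. All degrees in the weighted graph are $O(mb+M^3)$, and hence less than $p^{3/D}$.

Under $\Sigma_0$, the regression coefficients of $X_j$ on its predecessors $P$ are $(I+A_{PP})^{-1}A_{Pj}$. Under $\Sigma_0[u]$ they are multiplied by factors $1+o(1)$. Replace the inverse by $\sum_{i=0}^{r-1}(-A_{PP})^i$, keep the unit error variances, and call the resulting covariance matrix $\tilde\Sigma\in\M_\pi$. The parents of $j$ now lie within graph distance $r$ of $j$, so there are at most $p^{3r/D}\le p^\eta$ of them.

Each coefficient vector has changed by $O(\|A\|^r)$. The Kullback--Leibler divergence between the two models is half the sum of the mean squared changes in the regression functions. It is therefore $O(p\Lambda^{-r})=o(p^{-2-2\gamma})$. It follows that $H(\Sigma_0[u],\tilde\Sigma)=o(\varepsilon)$ and that $\tilde\Sigma$ has eigenvalues $1+o(1)$. By Pinsker's inequality, the laws of $n$ observations differ by $o(1)$ in total variation. We may thus replace $\Sigma_0[u]$ by $\tilde\Sigma$ in the mixture of Step~6.

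\medskip\noindent\emph{Step 8: conclusion.}
Steps 2 and 3 do not use a solution of the instance. A polynomial-time algorithm reads only polynomially many digits of the observations. Each coordinate has a bounded density, so carrying out Step~3 to a larger polynomial number of digits reproduces those digits except with probability $o(1)$. The simulation therefore takes time polynomial in $p$.

Suppose that a polynomial-time algorithm solves the testing problem, and apply it to the simulated data. It rejects with probability at least $2/3-o(1)$ if the instance is unsatisfiable, by Step~4. It accepts with probability at least $2/3-o(1)$ if the instance is satisfiable, by Steps 6 and 7. Hence $\NP\subseteq\BPP$.

Suppose instead that it solves the fitting problem, with output $\hat\pi$. Whenever $H(\tilde\Sigma,\M_{\hat\pi})\le\varepsilon$, we have $H(\Sigma_0[u],\M_{\hat\pi})\le3\varepsilon/2\le3/4$. Lemma~\ref{lem:dist} then gives $\delta_{\hat\pi}(\Sigma_0[u])^2\le90\varepsilon^2$, and~\eqref{eq:centre} gives $\delta_{\hat\pi}(\Sigma_0[t_0])\le10\varepsilon$. For a satisfiable instance, the simulated data thus lead to this last inequality with probability at least $2/3-o(1)$. For an unsatisfiable instance, \eqref{eq:no} gives $\delta_{\hat\pi}(\Sigma_0[t_0])\ge\varepsilon\Lambda^{1/2}>20\varepsilon$. The reduction can compute $\delta_{\hat\pi}(\Sigma_0[t_0])$, so again $\NP\subseteq\BPP$. This proves (a).

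For (b), fix an integer $l\ge1$ and take $D=1$, $p=2^{\lceil m^{1/l}\rceil}$ and $\Lambda=m\lceil\log p\rceil$. Omit Step~7 and put $\tilde\Sigma=\Sigma_0[u]$. For large $m$, conditions~\eqref{eq:range} hold for all $n\le p^2/\{\varepsilon^2(\log p)^C\}$, where $C=60l+61$. A polynomial-time algorithm for this $C$ would decide the instance in randomized time $2^{O(m^{1/l})}$. If such an algorithm existed for every $l$, the hypothesis of (b) would fail. \qed

\subsection*{Proof of Corollary~\ref{cor:bic}}
We use a standard oracle argument; see \citet{vdGB} for related bounds. Let $\Sigma\in\M$ have eigenvalues in $[1/2,2]$ and a graph with $s\le p^{5/4}$ edges. After a common rescaling, the error variances are one and $\var(X_j)\le4$. Let $S$ be the total sum of squares of the true errors in the sample. For a directed acyclic graph $\G$, let $\Sigma_\G\in\M$ have unit error variances and the population regression coefficients of each variable on its parents in $\G$. Let $S_\G$ be the total sum of squares of the corresponding residuals in the sample.

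Since $(S-S_\G)/2$ is a log-likelihood ratio, $E\exp\{(S-S_\G)/4\}\le\exp\{-nH^2(\Sigma,\Sigma_\G)\}$. Also, $S_\G-\RSS_\G$ is a sum over nodes, in which a node with $l$ parents contributes at most four times a $\chi_l^2$ variable that depends only on the node and its parent set. There are at most $p^{2l}$ graphs with $l$ edges, and at most $p^{l+1}$ choices of a node with $l$ parents. By Markov's inequality and union bounds, there is an absolute constant $C$ such that, with probability tending to one,
\[
\RSS_\G-S\ge4nH^2(\Sigma,\Sigma_\G)-C(|\G|+p)\log p\quad\text{for all }\G.
\]
Let $\lambda=\log(n)/2$ and let $\hat\G$ minimize~\eqref{eq:bic}. Then $\RSS_{\hat\G}\le S\exp\{2\lambda(s-|\hat\G|)/(np)\}$. For $\kappa\ge2$ the exponent tends to zero, and $S/(np)\to1$ in probability. Hence $\RSS_{\hat\G}-S\le3\lambda s-\lambda|\hat\G|$ with probability tending to one. If also $\kappa\ge2C$, the two bounds give $H^2(\Sigma,\Sigma_{\hat\G})=O\{p^{5/4}\log(p)/n\}$.

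Take $\eta=1/4$ and $\gamma=\kappa/2-7/8$, so that $\varepsilon^2=p^{7/4}/(4n)$. With probability tending to one, every topological ordering $\pi$ of every minimizer satisfies $H(\Sigma,\M_\pi)\le\varepsilon$. An algorithm as in the corollary would thus solve the restricted fitting problem of Theorem~\ref{thm:hard}(a) from $n\le p^{2-\eta}/\varepsilon^2$ observations, a contradiction. \qed

\begin{thebibliography}{99}

\bibitem[Bartlett(1937)]{Bartlett}
M.~S. Bartlett. Properties of sufficiency and statistical tests. \emph{Proc. R. Soc. Lond. A}, 160:268--282, 1937.

\bibitem[Berthet and Rigollet(2013)]{BR}
Q.~Berthet and P.~Rigollet. Complexity theoretic lower bounds for sparse principal component detection. In \emph{Proc. 26th Conference on Learning Theory}, 2013.

\bibitem[Bez\'akov\'a et~al.(2020)]{Bez}
I.~Bez\'akov\'a, A.~Blanca, Z.~Chen, D.~\v{S}tefankovi\v{c} and E.~Vigoda. Lower bounds for testing graphical models: colorings and antiferromagnetic Ising models. \emph{J. Mach. Learn. Res.}, 21, 2020.

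\bibitem[Cai and Low(2011)]{CL}
T.~T. Cai and M.~G. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Ann. Statist.}, 39:1012--1041, 2011.

\bibitem[Chen et~al.(2019)]{CDW}
W.~Chen, M.~Drton and Y.~S. Wang. On causal discovery with an equal-variance assumption. \emph{Biometrika}, 106:973--980, 2019.

\bibitem[Chickering et~al.(2004)]{CHM}
D.~M. Chickering, D.~Heckerman and C.~Meek. Large-sample learning of Bayesian networks is NP-hard. \emph{J. Mach. Learn. Res.}, 5:1287--1330, 2004.

\bibitem[Daskalakis et~al.(2025)]{DKY}
C.~Daskalakis, V.~Kandiros and R.~Yao. Learning Gaussian DAG models without condition number bounds. arXiv:2511.06164, 2025.

\bibitem[Gao et~al.(2022)]{GTA}
M.~Gao, W.~M. Tai and B.~Aragam. Optimal estimation of Gaussian DAG models. In \emph{Proc. 25th International Conference on Artificial Intelligence and Statistics}, 2022. arXiv:2201.10548.

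\bibitem[Ghoshal and Honorio(2018)]{GH}
A.~Ghoshal and J.~Honorio. Learning linear structural equation models in polynomial time and sample complexity. In \emph{Proc. 21st International Conference on Artificial Intelligence and Statistics}, pages 1466--1475, 2018.

\bibitem[Kir\'aly and P\'alv\"olgyi(2018)]{KP}
Z.~Kir\'aly and D.~P\'alv\"olgyi. Acyclic orientations with degree constraints. arXiv:1806.03426, 2018.

\bibitem[Lepski et~al.(1999)]{LNS}
O.~Lepski, A.~Nemirovski and V.~Spokoiny. On estimation of the $L_r$ norm of a regression function. \emph{Probab. Theory Related Fields}, 113:221--253, 1999.

\bibitem[Muirhead(1982)]{Muirhead}
R.~J. Muirhead. \emph{Aspects of Multivariate Statistical Theory}. Wiley, New York, 1982.

\bibitem[Opatrny(1979)]{Opatrny}
J.~Opatrny. Total ordering problem. \emph{SIAM J. Comput.}, 8:111--114, 1979.

\bibitem[Peters and B\"uhlmann(2014)]{PB}
J.~Peters and P.~B\"uhlmann. Identifiability of Gaussian structural equation models with equal error variances. \emph{Biometrika}, 101:219--228, 2014. arXiv:1205.2536.

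\bibitem[Shin et~al.(2026)]{Shin}
D.~Shin, B.~Kang, I.~Lee and G.~Park. Hold-out scoring for efficient Gaussian DAG learning. arXiv:2610.02785, 2026.

\bibitem[Strieder and Drton(2023)]{SD}
D.~Strieder and M.~Drton. Confidence in causal inference under structure uncertainty in linear causal models with equal variances. \emph{J. Causal Inference}, 11, 2023. arXiv:2309.04298.

\bibitem[van~de Geer and B\"uhlmann(2013)]{vdGB}
S.~van~de Geer and P.~B\"uhlmann. $\ell_0$-penalized maximum likelihood for sparse directed acyclic graphs. \emph{Ann. Statist.}, 41:536--567, 2013.

\bibitem[Zhang et~al.(2014)]{ZWJ}
Y.~Zhang, M.~J. Wainwright and M.~I. Jordan. Lower bounds on the performance of polynomial-time algorithms for sparse linear regression. In \emph{Proc. 27th Conference on Learning Theory}, 2014.

\end{thebibliography}

\end{document}
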